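# A Formation with a Quadratic Lyapunov Function Need Not Come to Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise-free decentralized formation control law of X. Chen, under which the squared distance to the target configuration never increases. Every solution approaches the set of equilibria, and we ask whether it must approach a single equilibrium. In the plane, we show that it must if the graph is generically rigid and the target is generic. In general it need not, and the persisting motion can be prescribed. Take any continuous vector field that points into a ball of any dimension. We construct a graph, a special planar target and an open set of initial conditions for which a linear image of the formation follows that field forever, in logarithmic time, with arbitrarily small velocity error. Adjacent agents stay apart throughout. In particular, the law can circulate indefinitely, and it can reproduce every itinerary of a horseshoe.

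## I. Introduction

A basic requirement on a formation control law is that the agents eventually settle. We examine this requirement for the law proposed in [1].

Let $\mathbb G=(V,E)$ be a connected undirected graph on $N\ge2$ vertices. We identify the plane with $\mathbb C$ and write $\langle z,z'\rangle=\operatorname{Re}\bar zz'$. Let $P\subset\mathbb C^N$ be the space of configurations with centroid zero. Given a target $q=(b_1,\dots,b_N)\in P$, the configuration $p=(a_1,\dots,a_N)\in P$ evolves by

$$\dot a_j=\sum_{k\sim j}u_{jk}\,(a_j-a_k),\qquad u_{jk}=\frac{\langle b_j-b_k,\,a_j-a_k\rangle}{|a_j-a_k|^2}-1,\tag{1}$$

with $u_{jk}=0$ if $a_j=a_k$. Chen showed that $\Phi=|p-q|^2$ is a Lyapunov function, and that for a tree the equilibria form a product of spheres. The abstract of [1] announces convergence to an equilibrium, while the argument there gives convergence to the *set* of equilibria. Since this set is a continuum, the two statements differ.

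For the distance-based law of Krick, Broucke and Francis [2] the difference does not arise. That law is a polynomial gradient flow, so bounded solutions converge by Łojasiewicz's theorem [3]. System (1) is instead a horizontal gradient flow: it descends $\Phi$ using only forces along edges. For horizontal gradients of polynomials, Dinh, Kurdyka and Orro [4] found trajectories that accumulate on a closed curve. They also proved convergence for generic polynomials on a class of distributions; see also [5]. These results do not decide our question, since in (1) both the function and the admissible directions are dictated by $\mathbb G$ and $q$.

Persistent motion of formations is known to arise when neighbors disagree about their desired distance [6], and such disagreement can be used for steering [7]. In (1) all agents agree on the target. We will make the formation produce a slowly decaying mismatch internally.

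Our main result is that, for suitably chosen graphs and targets, (1) approximately reproduces any flow trapped in a ball, for all time and on an open set of initial conditions. It is a dynamical counterpart of the universality of linkage configuration spaces [8], in the spirit of realization theorems for other classes of equations [9], [10].

Section II identifies the equilibria for every graph, proves convergence for generic rigid targets, and states the main theorem. Section III constructs a formation with one slow mode. Section IV shows how to prescribe the resulting drift and completes the proof.

## II. Equilibria and the Convergence Problem

In this section we make a change of variables that turns the equilibrium condition into a condition on edge lengths. We then give the positive and the negative answers to our question.

### A. The reflected configuration

For an edge $e=(j,k)$ write $a_e=a_j-a_k$, and likewise for other configurations. Summing (1) edge by edge gives

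$$\dot\Phi=-2\sum_e u_e^2|a_e|^2,\qquad \langle ip,\dot p\rangle=0.\tag{2}$$

The second identity says that the angular momentum vanishes. Define the *reflected configuration* $x=2p-q$. Then

$$4|a_e|^2u_e=|b_e|^2-|x_e|^2.\tag{3}$$

This is the averaging identity of rigidity theory (see [11]).

**Lemma 1.** *A configuration $p$ is an equilibrium if and only if $|x_e|=|b_e|$ for every edge $e$.*

*Proof.* By (1) and (2), $p$ is an equilibrium exactly when every $u_ea_e$ vanishes. Now use (3). ∎

### B. Convergence for rigid targets

A configuration $x\in P$ is *infinitesimally rigid* if the only $\delta\in P$ with $\langle x_e,\delta_e\rangle=0$ for all $e$ are the real multiples of $ix$. The graph is *generically rigid* if such an $x$ exists.

**Theorem 2.** *Suppose that every planar configuration with the edge lengths of $q$ is infinitesimally rigid. Then every solution of (1) on $[0,\infty)$ converges. If $\mathbb G$ is generically rigid, the hypothesis holds for almost every $q$.*

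*Proof.* The configurations in $P$ with these edge lengths form finitely many circles $\{e^{i\psi}x_0\}$. Put $\rho^2=\sum_e(|b_e|^2-|x_e|^2)^2$. Both $x$ and $\dot x$ are bounded, and by (2) and (3), $\rho$ and $|\dot x|$ are square integrable. Hence $\rho\to0$, and $x$ approaches one circle.

For large $t$ write $x=e^{i\psi}(x_0+\nu)$ with $\nu\perp ix_0$. Rigidity gives $|\nu|=O(\rho)$. The identity $\langle i(q+x),\dot x\rangle=0$ then yields

$$\frac d{dt}\big(\langle iq,x\rangle+|x_0|^2\psi\big)=O(\rho\,|\dot x|),$$

which is integrable. So $\langle iq,e^{i\psi}x_0\rangle+|x_0|^2\psi$ converges. This function of $\psi$ is proper and has finite level sets, so $\psi$ converges.

For the last claim, choose $2N-3$ edges whose squared lengths define a map that is a submersion at some point, hence almost everywhere. By Sard's theorem, almost every $q$ is sent to a regular value. ∎

### C. Formations that never settle

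**Theorem 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous, with $\langle F(z),z\rangle<0$ for $|z|=1$, and let $0<\varepsilon<1$. There are a connected graph, a planar target $q$, a forward invariant open set $U\subset P$ and a linear map $h:P\to\mathbb R^d$ with the following properties.*

*(a) On $U$, the distances between adjacent agents are bounded away from zero, and $|h|<1+\varepsilon$.*

*(b) Every solution in $U$ has a time change $s(t)$, with $\dot s>0$ and $s(t)\asymp\log t$ as $t\to\infty$, such that*

$$\Big|\frac{d}{ds}h(p)-F(h(p))\Big|<\varepsilon\qquad\text{for all }t\ge0.$$

*(c) There is a continuous map $\iota$ from the open unit ball into $U$ with $|h(\iota(z))-z|<\varepsilon$.*

Before proving the theorem we record two consequences.

**Corollary 4.** *(i) For some graph and planar target, all solutions from a nonempty open set fail to converge.*

*(ii) For some graph and planar target, there are a linear map $h:P\to\mathbb R^3$ and a disc containing disjoint compact sets $Q_0,Q_1$ with the following property. For every binary sequence $(n_k)$, there is a solution for which $h(p)$ crosses the disc infinitely often, the $k$-th time in $Q_{n_k}$.*

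*Proof.* (i) Take $F(z)=(\frac14-|z|^2)z+iz$ on $\mathbb C$ and $\varepsilon=1/50$. By (c), the open set of $p\in U$ with $\frac14<|h(p)|<\frac34$ is nonempty. By (b), it is forward invariant, and $d(\arg h)/ds\ge\frac12$ on it.

(ii) Take a smooth $F$ having a transverse disc whose return map is Smale's horseshoe [12]. Thus a square $Q$ contains vertical strips $Q_0,Q_1$, each mapped to a horizontal strip that overshoots both vertical sides of $Q$ and avoids its horizontal sides. For small $\varepsilon$, the curves $h(p)$ return transversally and close to the true return points.

By (c), some arc of initial conditions first meets the disc in a path crossing $Q$ from left to right. Such a path has a subpath crossing $Q_{n_1}$, and the return of this subpath again contains a path crossing $Q$. Repeating gives nested compact arcs, and any common point has the required itinerary. ∎

*Remark I.* The graphs we construct are large and the targets are special. In particular, many nonadjacent agents share a target position. By Theorem 2, some degeneracy is unavoidable on generically rigid graphs.

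*Remark II.* If the target is planar, planar configurations are invariant under the same law in $\mathbb R^n$. Nonconvergent solutions therefore exist for every $n\ge2$. Openness is asserted only in the plane.

## III. A Formation with One Slow Mode

The formation contains two heavy wheels on a common hub, together with light agents called rotors. In the reflected configuration the rotors can move along a circle without changing any edge length. A twist of one wheel against the other pushes them along this circle. If they move symmetrically, $\Phi$ is constant on the equilibria they pass, so the twist is spent only by dissipation, which is quadratic. The twist then decays like $1/t$, which is not integrable.

### A. The graph and the target

Let $\omega=e^{2\pi i/3}$ and let $K$ be a multiple of three. Fix unit vectors $\xi_r^*=e^{i\theta_r^*}$, $1\le r\le K$, no two equal or antipodal, forming a set invariant under multiplication by $\omega$. The indices thus fall into triples. Put

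$$\xi_r=e^{i\theta_r},\qquad\theta_r=\theta_r^*+\lambda\zeta_r,\qquad\zeta\in[-1,1]^K,$$

where $\lambda\in(0,1)$ is small enough that the $K$ arcs swept by the $\xi_r$ are disjoint.

A *coupler* is specified by data $(\phi,v,\mu,R)$. Here $e^{i\phi}$ lies outside the arcs, $v\in\mathbb C$, and $R$ is a set of one or two rotor indices. Writing $\xi^T$ for the real linear form $\langle\xi,\cdot\rangle$, set

$$g_r=\xi_r\Big(1+i\cot\frac{\theta_r-\phi}2\Big),\qquad \kappa_r=\cot\frac{\theta_r-\phi}2+\tan\frac{\theta_r-\theta^*_r}2,\qquad\Gamma=\sum_{r\in R}g_r\xi_r^T.$$

The integer $\mu$ must exceed $\max_\zeta\|\Gamma\|$. With $\partial_r$ the standard basis of $\mathbb R^K$, the *field* of the coupler is

$$\sum_{r\in R}\kappa_r\,\big\langle\xi_r,(1+\Gamma/\mu)^{-1}v\big\rangle\,\partial_r.\tag{4}$$

Fix a finite family of couplers invariant under rotation by $\omega$, and positive integers $\ell$ and $m$. The agents and edges are listed below. An agent joined to a type of wheel agent is joined to all $m$ copies of it.

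| Agent | Target $b$ | Position $x$ | Joined to |
|---|---|---|---|
| hub, $2\lvert S\rvert m$ copies | $0$ | $0$ | all wheel agents |
| wheel agent $(f,\pm)$, $f\in S$, $m$ copies | $\mp if$ | $f$ | $(f',\pm)$ with the same sign, $f'\ne f$ |
| rotor $r$ | $0$ | $\xi_r$ | its pins and couplers |
| pin of rotor $r$, $\ell$ copies | $\beta=-\xi_r^*$ | $0$ | rotor $r$ and both $(\beta(-1\pm\frac i2),\pm)$ |
| coupler | $e^{i\phi}$ | $0$ | the rotors in $R$ and its stators |
| stator | $0$ | $\xi$ | its coupler and both $(\xi(\frac12+it_\pm),\pm)$ |

Each coupler has $\mu$ stators at each of the two points $\xi=-e^{i\phi}e^{\pm i\pi/3}$. The real parameters of a stator are chosen, compatibly with rotation by $\omega$, so that

$$t_+<t_-,\qquad t_+<\tfrac12,\qquad t_->-\tfrac12,\qquad\frac{4t_+t_-}{t_+-t_-}=\langle\xi,v\rangle.\tag{5}$$

This is possible because the inequalities define a convex region on which the quotient is unbounded above (let $t_-=-t_+\to\infty$) and below (let $t_\pm\to\frac14$). Finally, $S$ is the set of all points $f$ required by pins and stators. It is finite, omits $0$, and satisfies $\omega S=S$.

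We call the hub and wheels the *frame*, and the pins and stators the *mounts*. The graph is connected. Rotation by $\omega$, combined with relabeling, preserves the graph and the target. It is therefore a symmetry of (1), and $q$ has centroid zero.

We check that $|x_e|=|b_e|$ and $a_e\ne0$ on every edge, and we put $g_e=a_e/|a_e|^2$. On wheel $\pm$, including its edges to the hub, $x_e=\pm ib_e=(1\pm i)a_e$. On an edge from a rotor or stator to a pin or coupler, both lengths are one. There $g_e$ is given by the formula for $g_r$, with $e^{i\phi}$ the target of the pin or coupler. On edges from mounts to wheel $\pm$, after rotating so that $\beta=1$ or $\xi=1$, we have

$$\begin{aligned}
\text{pin:}\quad&x_e=1\mp\tfrac i2,&&b_e=\tfrac12\mp i,&&g_e=\tfrac23(1\mp i);\\
\text{stator:}\quad&x_e=\tfrac12-it_\pm,&&b_e=\pm(\tfrac i2-t_\pm),&&g_e=\frac{1\pm i}{\frac12\mp t_\pm}.
\end{aligned}\tag{6}$$

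From now on $x$ is the state variable, and we identify $P$ with $\mathbb C^N$ modulo translations. Let $x(\zeta)$ be the configuration in the table. By Lemma 1,

$$Z=\{e^{i\psi}x(\zeta):\ \zeta\in[-1,1]^K,\ |\psi|\le\psi_0\}$$

is a manifold of equilibria. For small $\psi_0$, system (1) is analytic near $Z$.

We have $\sum_j\bar b_jx_j(\zeta)=0$, since the two wheels cancel and all other terms vanish. Also, $M=|x(\zeta)|^2$ is constant. Subtracting the centroid, we obtain

$$\Phi|_Z=\Phi_0-\frac1{4N}\Big|\sum_r\xi_r\Big|^2=\Phi_0+O(|\alpha|^2),\qquad\Phi_0=\frac{M+|q|^2}4.\tag{7}$$

Here the *asymmetry* $\alpha$ is obtained from $\zeta$ by subtracting its average over each triple.

### B. Linearization

By (3), the Jacobian at a point of $Z$ is

$$(J\delta)_j=-\sum_{e=(j,k)}\langle x_e,\delta_e\rangle\,g_e.\tag{8}$$

We call $\langle x_e,\delta_e\rangle$ the *error* of $e$. A matrix is *Hurwitz* if its eigenvalues have negative real parts. We need a standard perturbation lemma.

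**Lemma 5.** *Let $J_0,J_1$ depend analytically on a parameter in a compact box, and suppose that $e^{tJ_1}$ converges to a projection $\Pi$ of constant rank. For large $m$, the matrix $J=mJ_1+J_0$ has two complementary invariant subspaces. On the first it is Hurwitz. The second is mapped isomorphically onto $\ker J_1$ by $\Pi$, with inverse $1+O(1/m)$, and $\Pi$ conjugates $J$ there to*

$$\Pi J_0|_{\ker J_1}+O(1/m).$$

*The error terms are analytic in the parameter and in $1/m$.*

*Proof.* Zero is a semisimple eigenvalue of $J_1$, and the other eigenvalues have negative real parts. Take the corresponding spectral subspaces of $J_1+J_0/m$, which vary analytically, and note that $\Pi J=\Pi J_0$. ∎

Consider first perturbations that agree on all copies of each frame type. They form an invariant subspace of dimension independent of $m$, on which $J=mJ_1+J_0$. The matrix $J_1$ consists of the forces exerted by the frame on the frame and on the mounts.

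**Lemma 6.** *For small $\psi_0$, $J_1$ satisfies the hypothesis of Lemma 5. Its kernel consists of the perturbations with zero error on every edge meeting the frame. Modulo a common translation and rotation, these are as follows at $\psi=0$:*

- *$\delta_{(f,\pm)}=\pm\tau if$ for a real number $\tau$, the twist;*
- *the hub and pins are fixed;*
- *the displacement of a stator is determined by $\tau$, and $\langle\xi,\delta\rangle=\tau\langle\xi,v\rangle$;*
- *rotors and couplers are displaced arbitrarily.*

*Proof.* Let $\psi=0$. Give wheel types the weight $n_j=1$ and the hub the weight $n_o=2|S|$. The frame part of $\dot\delta=J_1\delta$ is closed, and reads

$$n_j\dot\delta_j=T_j^++T_j^-,\qquad T_j^\pm=-\sum_{e=(j,k)\text{ in wheel }\pm}n_jn_k\langle x_e,\delta_e\rangle g_e.$$

For $j\ne o$ only one of the two terms is present; call it $T_j$. Let

$$\mathcal E=\frac12\sum n_jn_k\frac{\langle x_e,\delta_e\rangle^2}{|a_e|^2},$$

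summed over edges between frame types. Its gradient in $\delta_j$ is $-(1+i)T_j^+-(1-i)T_j^-$. Hence

$$\dot{\mathcal E}=-\sum_{j\ne o}|T_j|^2-\frac{|T_o^++T_o^-|^2+2\langle iT_o^+,T_o^-\rangle}{2|S|}.$$

The forces in each wheel sum to zero, so $|T_o^+|^2+|T_o^-|^2\le|S|\sum_{j\ne o}|T_j|^2$. Thus $\dot{\mathcal E}\le-\frac12\sum_{j\ne o}|T_j|^2$. This quadratic form vanishes exactly when $\mathcal E$ does. So the errors decay exponentially and the frame displacement converges. At the level of types, each wheel with the hub is a noncollinear complete graph, so zero errors leave only a translation and one rotation per wheel.

By (6), the matrix $\sum_\pm g_ex_e^T$ of a mount has trace $2$. Its determinant is $8/9$ for a pin, and

$$\frac{t_--t_+}{(\frac12-t_+)(\frac12+t_-)}>0$$

for a stator. So each mount converges to the unique displacement that makes its two errors zero. For a pin this displacement is zero. For a stator with $\xi=1$ and $\delta=\rho+i\rho'$, the equations are $\rho/2-t_\pm\rho'=\mp\tau t_\pm$. By (5), they give $\rho=\tau\langle\xi,v\rangle$.

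For small $\psi$ the space of zero errors keeps its dimension, and the nonzero eigenvalues stay in the left half-plane. ∎

The remaining perturbations are sums of those supported on one frame type and summing to zero there. On these, $J$ acts on each copy by the $2\times2$ matrix $-m\sum n_kg_ex_e^T+O(1)$, where the sum is over adjacent frame types. At $\psi=0$ the sum is $C(1\mp i)$ for a wheel type, with $C$ symmetric positive definite, so it has positive trace and determinant. For the hub it is $|S|$ times the identity, by threefold symmetry. All these modes are therefore Hurwitz for small $\psi_0$ and large $m$.

### C. The drift

**Proposition 7.** *Let $W$ be the sum of the fields (4), and suppose that some coupler has $R=\{r\}$ and $v=\xi_r^*$. Given $\varepsilon'>0$, one can choose $\ell$ and $\psi_0$ so that, for all large $m$, there is an analytic splitting over $Z$,*

$$P=TZ\oplus\mathbb R\delta\oplus P^s,$$

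*with the following properties.*

*(i) $P^s$ is $J$-invariant, and $J$ is Hurwitz on it.*

*(ii) $J\delta=w+\chi\delta$, where $\chi$ is real and $w$ is tangent to $Z$. For each fixed $\psi$, the $\zeta$-component of $w$ is within $\varepsilon'$ of $W/\lambda$ in $C^1([-1,1]^K)$.*

*(iii) $d\Phi(\delta)$ is a positive constant $\gamma$, and*

$$c:=\frac1{2\gamma}\sum_e\frac{\langle x_e,\delta_e\rangle^2}{|a_e|^2}\in\big(0,\tfrac12\big).$$

*Proof.* We compute $\Pi J_0$ on $\ker J_1$. The projection $\Pi$ preserves rotor and coupler coordinates, and its frame part depends only on frame coordinates. On $\ker J_1$ the mounts exert no force on the frame. So the frame is at rest in the reduced system.

Let $\psi=0$. Put $\rho_r=\langle\xi_r,\delta_r\rangle$, and $I_{rj}=\langle\xi_r,\delta_j\rangle-\rho_r$ for each coupler $j$ joined to rotor $r$. The two stator positions of a coupler satisfy $\sum g\,\xi^T=1$: when $e^{i\phi}=-1$, they are $\xi=e^{\pm i\pi/3}$, with $g=1\pm i/\sqrt3$. By (8) and Lemma 6, the reduced system modulo $TZ$ is

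$$\dot\tau=0,\qquad\dot\rho_r=-\ell\rho_r+\sum_jI_{rj},\qquad\dot\delta_j=-\mu_j(\delta_j-\tau v_j)-\sum_rI_{rj}g_{rj}.\tag{9}$$

Here the index $j$ marks the data of coupler $j$. The tangential velocity of rotor $r$ is

$$\ell\rho_r\tan\frac{\theta_r-\theta_r^*}2+\sum_jI_{rj}\cot\frac{\theta_r-\phi_j}2.\tag{10}$$

Each $-(\mu_j+\Gamma_j)$ is Hurwitz. By Lemma 5, with $\ell$ as the large parameter, so is the $(\rho_r,\delta_j)$ block of (9). At the steady state with $\tau=1$ we have $\ell\rho_r=\sum_jI_{rj}$, so (10) equals $\sum_jI_{rj}\kappa_{rj}$. After dividing the $\rho_r$-equations by $\ell$, we see that the steady state is analytic in $(\zeta,1/\ell)$, with limit

$$\rho_r=0,\qquad\delta_j=(1+\Gamma_j/\mu_j)^{-1}v_j.$$

Hence (10) tends to $W$ in $C^1$. Fix a large $\ell$, and then $\psi_0$ so small that these conclusions persist on $Z$ up to a small error.

The reduced system modulo $TZ$ has a simple eigenvalue zero, and its other eigenvalues have negative real parts. Apply Lemma 5 with $m$ large. The simple eigenvalue becomes $\chi=O(1/m)$. Its eigenvector lifts to a vector $\delta$ within $O(1/m)$ of the steady state with $\tau=1$. The other eigenvalues, including the Hurwitz modes found earlier, define $P^s$. This proves (i) and (ii).

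Put $\gamma=m\sum_{f\in S}|f|^2$. Since $\Phi=\frac14|x-q|^2$, the wheels give $d\Phi(\delta)=\gamma\cos\psi+O(1)$, uniformly with first derivatives. We rescale $\delta$ so that $d\Phi(\delta)=\gamma$. The factor is $C^1$-close to one, so (ii) is retained.

The $O(m^2)$ edges meeting the frame have errors $O(1/m)$. The other edges are fixed in number and have bounded errors. So $c=O(1/m)$. Finally, if all errors vanished in the limit $m\to\infty$ at $\psi=0$, we would have $\rho_r=0$, $\delta_j=v_j$ and $\langle\xi_r,v_j\rangle=0$ for $r\in R_j$. This fails for the coupler in the hypothesis. By compactness, $c>0$ for small $\psi_0$ and large $m$. ∎

## IV. Prescribing the Drift

We now choose the couplers, and then show that the nonlinear system follows the drift $w$ for all time.

### A. Choice of the couplers

**Lemma 8.** *Let $H(\zeta)=\sum_{r,k}f_{rk}(\zeta_k)\partial_r$, where the $f_{rk}$ are polynomials in one variable. Suppose that $H$ commutes with the simultaneous cyclic shift of the triples, and let $\varepsilon'>0$. For every sufficiently small $\lambda$, there is a symmetric family of couplers that satisfies the hypothesis of Proposition 7 and has $\|W/\lambda-H\|_{C^1}<\varepsilon'$.*

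*Proof.* The field (4) is linear in $v$, so finite sums of such fields form a vector space. Let $\mathcal W$ be its $C^1$ closure. Letting $\mu\to\infty$ with $R=\{k\}$ shows that $\mathcal W$ contains

$$Y_k=\kappa_k\langle\xi_k,v\rangle\partial_k.$$

With $R=\{r,k\}$, the coefficient of $1/\mu$ in (4) also lies in $\mathcal W$. Since $\langle\xi_k,g_k\rangle=1$, this coefficient is $-(Y_r+Y_k+Y_{rk})$, where

$$Y_{rk}=\kappa_r\langle\xi_r,g_k\rangle\langle\xi_k,v\rangle\partial_r+\kappa_k\langle\xi_k,g_r\rangle\langle\xi_r,v\rangle\partial_k.$$

So $Y_{rk}\in\mathcal W$. Note that

$$\langle\xi_r,g_k\rangle=\cos(\theta_r-\theta_k)+\sin(\theta_r-\theta_k)\cot\frac{\theta_k-\phi}2.$$

Fix $v$. As $C^1$-valued functions of $\phi$, the fields $Y_k$ and $Y_{rk}$ extend holomorphically to the complement in $\mathbb C$ of the real intervals that parametrize the arcs. This domain is connected, so by the identity theorem all their values lie in the complexification of $\mathcal W$.

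Multiply by a real polynomial $f(\phi)$ and integrate around the interval of rotor $k$. For each $\theta$, the only pole inside is the simple pole of $\cot\frac{\theta_k-\phi}2$. Up to a constant factor, the result is $f(\theta_k)X_{kk}$ or $f(\theta_k)X_{rk}$, where

$$X_{kk}=\langle\xi_k,v\rangle\partial_k,\qquad X_{rk}=\kappa_r|_{\phi=\theta_k}\sin(\theta_r-\theta_k)\langle\xi_k,v\rangle\partial_r-\langle\xi_r,v\rangle\partial_k.$$

These products are real, so they belong to $\mathcal W$.

Take $v=\xi_k^*$ in $X_{kk}$, and $v=i\xi_r^*$ in $X_{rk}$ for $r\neq k$. With $\Delta=\theta_r^*-\theta_k^*\notin\pi\mathbb Z$, we get

$$X_{kk}(\theta^*)=\partial_k,\qquad X_{rk}(\theta^*)=-\cot(\Delta/2)\sin^2\!\Delta\;\partial_r\ne0.$$

Normalize so that $X_{rk}(\theta^*)=\partial_r$. These fields do not depend on $\lambda$. Therefore

$$\sum_{r,k}f_{rk}(\zeta_k)\,X_{rk}(\theta^*+\lambda\zeta)\in\mathcal W$$

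tends to $H$ in $C^1([-1,1]^K)$ as $\lambda\to0$.

Choose a family for which $W/\lambda$ approximates $H/3$. Add two couplers with $R=\{r\}$ that differ only in having $v=\pm\xi_r^*$; their fields cancel. Then add the two rotated copies of the whole family. ∎

### B. Proof of Theorem 3

*Step 1: reduction to Lemma 8.* We use an embedding familiar from recurrent neural networks [13]. By uniform approximation on the ball of radius two, we may assume that $F$ is polynomial. Powers of linear forms span the polynomials, so

$$F(z)=\sum_{r=1}^KF_r\,(L_rz)^{n_r},\qquad F_r\in\mathbb R^d.$$

By adding zero terms and rescaling, we arrange that $L=(L_r)$ is injective and maps the unit ball into $[-\frac12,\frac12]^K$. By splitting each term into three equal ones, we arrange that the data are constant on triples.

Let $L^+=(L^TL)^{-1}L^T$, $z=L^+\zeta$ and $\nu=\zeta-Lz$. Define

$$H(\zeta)=L\sum_rF_r\zeta_r^{n_r}-\nu.$$

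This field has the form required by Lemma 8. Along its flow,

$$\dot z=F(z)+O(|\nu|),\qquad\dot\nu=-\nu,\qquad\dot\alpha=-\alpha.\tag{11}$$

For small $\nu_0$, it points strictly inward on each face of the set $D=\{|z|\le1,\ |\nu|\le\nu_0\}\subset(-1,1)^K$. Apply Lemma 8 and Proposition 7, with $\varepsilon'$ so small that the $\zeta$-component of $w$ has the same property.

The choices are made in this order: $\nu_0$, $\varepsilon'$, $\lambda$, the couplers, $\ell$, $\psi_0$, $m$. The constants in Steps 2 and 3 may depend on all of them.

*Step 2: exact identities for $w$.* Linearizing (2) at an equilibrium gives

$$d\Phi\circ J=0,\qquad\langle i(q+x),J\,\cdot\,\rangle=0.\tag{12}$$

In particular, $d\Phi$ vanishes on $P^s$.

Consider a point of $Z$ with $\alpha=0$. By (7), $d\Phi$ vanishes on $TZ$ there. So $0=d\Phi(J\delta)=\chi\gamma$, which gives $\chi=0$ and $w=J\delta$. The conditions $\delta\in\ker J^2$ and $d\Phi(\delta)=\gamma$ determine $\delta$ modulo $TZ$, and hence determine $w$. Thus $w$ is fixed by the threefold symmetry, and its $\alpha$-component $w^\alpha$ vanishes.

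Integrating the $C^1$ estimate along the segment from $\zeta-\alpha$ to $\zeta$ and using (11), we obtain, for small $\varepsilon'$,

$$\langle\alpha,w^\alpha\rangle\le-\tfrac12|\alpha|^2\quad\text{on }Z.\tag{13}$$

At $\alpha=0$, the form $\langle i(q+x),dx\rangle$ restricts on $TZ$ to $M\,d\psi+\sum_rd\theta_r$, because $\sum_j\bar b_jx_j$ vanishes identically on $Z$. Put

$$\Lambda=\psi+\frac\lambda M\sum_r\zeta_r.$$

By (12), $d\Lambda(w)=0$ at $\alpha=0$, so

$$d\Lambda(w)=O(|\alpha|)\quad\text{on }Z.\tag{14}$$

Since $M\to\infty$ with $m$, we may assume that $|\Lambda|\le\psi_0/2$ implies $|\psi|<\psi_0$.

*Step 3: an invariant open set.* Choose a smooth basis matrix $B$ for $P^s$ over the box $Z$, and use the tubular coordinates

$$x=\hat x+y\,\delta(\hat x)+B(\hat x)\sigma,\qquad\hat x\in Z.$$

The symbols $\zeta,\alpha,\Lambda$ now refer to $\hat x$. Let $\eta=(\Phi-\Phi_0)/\gamma$. By (2), (3), (7), (12) and Proposition 7,

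$$\begin{aligned}
\dot{\hat x}&=y\,w+O(y^2+|\sigma|^2),&\eta&=y+O(|\alpha|^2+y^2+|\sigma|^2),\\
\dot\sigma&=A\sigma+O(y^2+|\sigma|^2),\qquad&\dot\eta&=-c\,y^2+O(|y||\sigma|+|\sigma|^2+|y|^3),
\end{aligned}\tag{15}$$

where $A(\hat x)$ is Hurwitz. Let $\|\sigma\|^2=\sigma^T\Omega(\hat x)\sigma$, where $A^T\Omega+\Omega A=-1$. Fix a small $y_0$, and then a much smaller $\eta_0$. Define $U$ by

$$\zeta\in\operatorname{int}D,\quad|y|<y_0,\quad\eta>0,\quad\|\sigma\|<\eta^{3/2},\quad|\alpha|<\eta^{2/3},\quad|\Lambda|+\eta^{1/2}<\eta_0.$$

On $U$, (15) gives $y=\eta(1+O(\eta^{1/3}))>0$. Define the new time by $ds=y\,dt$. Then

$$\frac{d\hat x}{ds}=w+O(\eta),\qquad\frac{d\log\eta}{ds}=-c+O(\eta^{1/3}).\tag{16}$$

We check that no defining inequality can be the first to fail.

- Since $-\dot\eta\asymp\eta^2$, the quantity $\eta$ stays positive and decreases. In particular, $y$ stays below $y_0$.
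- The point $\zeta$ stays in $\operatorname{int}D$, by (16) and Step 1.
- Where $\|\sigma\|=\eta^{3/2}$, we have $\frac d{dt}\log\|\sigma\|\le-c_0+O(\eta^{1/2})$ for a constant $c_0>0$, while $\frac d{dt}\log\eta^{3/2}=O(\eta)$.
- Where $|\alpha|=\eta^{2/3}$, (13) gives $\frac d{ds}\log|\alpha|\le-\frac12+O(\eta^{1/3})$, while $c<\frac12$ gives $\frac d{ds}\log\eta^{2/3}\ge-\frac13-O(\eta^{1/3})$.
- By (14), $|d\Lambda/ds|=O(\eta^{2/3})$, while $-d\eta^{1/2}/ds\asymp\eta^{1/2}$. So $|\Lambda|+\eta^{1/2}$ decreases.

Thus $U$ is forward invariant. Along each solution in $U$ we have $y\asymp\eta\asymp1/t$, and hence $s\asymp\log t$.

*Step 4: the linear map.* Define

$$h(p)=L^+\big(\lambda^{-1}\langle i\xi_r^*,2a_r\rangle\big)_{r=1}^K.$$

Rotors have target zero, so $2a_r=x_r$. Let $Z_0\subset Z$ be given by $\zeta\in D$, $\alpha=0$ and $\Lambda=0$. On $Z_0$ the configuration $e^{i\psi}x(\zeta)$ is already centered, and the $r$-th entry above is

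$$\lambda^{-1}\sin\Big(\lambda\zeta_r-\frac\lambda M\sum_k\zeta_k\Big).$$

For small $\lambda$ and large $m$, this is $C^1$-close to $\zeta_r$. By Step 2, $w$ is tangent to $Z_0$. In view of (11), the choices in Step 1 can therefore be made so that

$$|h-L^+\zeta|<\varepsilon/2,\qquad|dh(w)-F(h)|<\varepsilon/2\qquad\text{on }Z_0,$$

where $h$ is regarded as a function of $x$.

Now let $\eta_0\to0$. The points of $U$ approach $Z_0$ uniformly. Also $\chi=O(|\alpha|)$, so on $U$

$$\frac{dx}{ds}=w+\chi\delta+O(\eta^{1/2})=w+O(\eta^{1/2}).$$

This proves (a) and (b) for small $\eta_0$.

For (c), let $\iota(z)$ have the coordinates $\zeta=Lz$, $\Lambda=0$, $\sigma=0$ and $y=y_1$, with $y_1>0$ a small constant. Then $\alpha=0$ and $\eta=y_1+O(y_1^2)$, so $\iota(z)\in U$ and $|h(\iota(z))-z|<\varepsilon$. ∎

## V. Conclusion

We asked whether agents following the law of [1] must come to rest. In the plane they do, for almost every target on a generically rigid graph. For specially constructed graphs and targets, however, an open set of solutions drifts forever along equilibria of equal $\Phi$. The drift can approximate any flow trapped in a ball, of any dimension.

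We have not determined the least number of agents for which convergence fails, nor whether it can fail on a tree or for a generic target on a flexible graph.
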